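# A Bicriteria Approximation Scheme for Mixed-Integer Fractional OFDMA Problems with a Fixed Number of User Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford, Ni and Zhong developed bi-perspective cuts for a mixed-integer fractional program, in which subcarriers and power are allocated to users with rate demands so as to maximise energy efficiency. Their cuts perform well, but carry no worst-case guarantee. We give a polynomial-time approximation scheme for this problem. For any fixed $\epsilon>0$ and any feasible instance, it respects the power budget exactly, meets a fraction $1-\epsilon$ of every demand, and attains a fraction $1-\epsilon$ of the optimal efficiency. The scheme allows any fixed number of user classes with different channels, arbitrary positive demands, and a fixed power charge for each active subcarrier. The rate functions can be any continuous, non-decreasing, concave functions that vanish at zero and can be inverted efficiently. Unless P = NP, neither the slack in the demands nor the bound on the number of classes can be removed.

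**Keywords:** fractional programming, indicator variables, approximation schemes, OFDMA systems

## 1 Introduction

A function $f$ on $\mathbb R_+$ with $f(0)=0$ is *$t$-increasing* if its perspective $tf(p/t)$ does not decrease with $t$. Equivalently, $f(\lambda p)\ge\lambda f(p)$ for $0\le\lambda\le1$. Concavity is sufficient for this.

Letchford, Ni & Zhong [14] used the property to derive cutting planes for a problem that they call the F-SPARC. A base station assigns each subcarrier to at most one user, and chooses how much power to spend on it. Every user must receive a prescribed data rate, and the total rate divided by the total power is to be maximised. Behind that work, and its predecessors [12, 13], lies the question of whether provably near-optimal allocations can be found efficiently.

We show that they can, if each demand may be missed by a fixed fraction $\epsilon$. Our algorithm runs in polynomial time, stays within the power budget, and loses at most a fraction $\epsilon$ of the efficiency. It needs positive demands, and rate functions that are continuous, non-decreasing, $t$-increasing and efficiently invertible. As far as we know, no approximation scheme was previously available for the F-SPARC.

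The result also covers two features absent from [14]. The users may fall into any fixed number of classes, with unrelated channels in different classes, and each subcarrier may have an activation power. The numbers of users, subcarriers and distinct demands are unrestricted.

The main obstacle is that every subcarrier has its own power curve for each class, so the subcarriers have no common ranking. A dynamic program would seem to have to remember an arbitrary set of used subcarriers. We prove that a polynomial family of sets, computable in advance, is enough.

Section 2 reviews related work. Sections 3 and 4 construct this family, for an abstract assignment problem. Section 5 derives the approximation scheme, Section 6 shows that its two main restrictions are needed, and Section 7 concludes.

## 2 Literature Review

Subsection 2.1 deals with OFDMA problems, and Subsection 2.2 with approximation schemes and the tools that we borrow.

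### 2.1 Optimisation in OFDMA systems

Subcarrier and power allocation with demands is NP-hard [15, 20]. Salaün et al. [16] give an approximation scheme for a related weighted sum-rate problem, which has no demands. Convex relaxations become accurate when the subcarriers greatly outnumber the coupling constraints; see [19], and [4] for a recent general result.

The bi-perspective and multiple-choice cuts of [14] together leave average gaps below 0.2% on the instances tested there. In the worst case, however, they say little about which demands can be met.

**Example 1** Take $m\ge2$ users of demand 1, one unit of transmit power, and $m$ subcarriers. The first has rate $m\log_2(1+p)$, and the others have rate $\xi\log_2(1+p)$ for a tiny $\xi$. For each user, consider the point that gives that user the first subcarrier and all of the power. The average of these points satisfies the relaxed demand constraints and all of the cuts in [14]. Yet every true allocation leaves some user with rate at most $\xi/\ln2$.

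### 2.2 Approximation schemes

If the rate of each subcarrier is fixed and there is one class, meeting the demands is the problem of covering uniformly related machines. Azar & Epstein [1] and Epstein & Sgall [6] give approximation schemes for it. Jansen & Maack [10] treat covering with a fixed number of machine types, fixed job sizes and equal demands. Jansen & Mastrolilli [11] allow controllable job sizes when scheduling on identical machines. Our problem has unequal demands, several classes and controllable sizes at once.

Subsection 5.2 adapts the standard treatment of large and small jobs across scales [1, 5, 6, 9]. Lemma 1 is a variant of Gale's top trading cycles [18]. Lemma 2 uses a guessing device of Chekuri & Khanna [3], and we take the word "container" from extremal combinatorics [17]. The phases in Subsection 4.2 are a nested form of those used to analyse paging [7].

## 3 Slots and Runs

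In Subsection 3.1, we define an assignment problem and a way of building its solutions step by step. In Subsection 3.2, we show that the steps can be chosen greedily at little cost.

### 3.1 Definitions

Throughout Sections 3 and 4, $K\ge1$ and $k\ge8$ are constants, and $k$ is a power of two. For an integer $e$, the *sizes* of *level* $e$ are the members of
$$G_e=\{k2^e,(k+1)2^e,\dots,(2k-1)2^e\}.$$
Rounding a positive number down to a size loses at most a fraction $1/k$ of it. Let $L$ be the least integer for which $\eta=2^{-L}$ satisfies $\eta\le1/(2k\cdot19^K)$. Working downwards from some top level, we group the levels into *blocks* of $L$, numbered $1,2,\dots$

We are given *items* $I=\{1,\dots,n\}$, $K$ *classes*, and integers $\beta\ge2$ and $H\ge1$. A *type* is a pair $a=(\tau,r)$, where $\tau$ is a class and $r$ is a size in the first $\beta+3$ blocks. Item $i$ has a cost $c_a(i)$, also written $c_\tau(i,r)$. We assume that
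$$c_\tau(i,r)/r\text{ is non-decreasing in }r,\qquad c_\tau(i,r)\in\{0,\infty\}\cup[1,2^H).\tag{1}$$
In these two sections, "polynomial" means polynomial in $n$, $\beta$, $2^H$ and the encoding length of the costs.

A *slot system* is a multiset of types from the first $\beta$ blocks, whose members are called *slots*. An *assignment* gives distinct items to all of the slots. Its cost is the sum of the corresponding costs.

To build an assignment, we maintain a set $A$ of *used* items, initially empty. Each class $\tau$ has a *stock*, initially empty, and a *position* $b_\tau$, initially 1. Block $b_\tau$ is its *upper block*, and blocks $b_\tau$ and $b_\tau+1$ form its *window*. Its types in earlier blocks are *retired*, and those in later blocks are *deep*. We write $s_\tau$ for the largest size in block $b_\tau+2$. A slot is *open* until it receives an item.

**Definition 1** *A run is a sequence of steps of the following kinds.*

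- ***Fill.*** *Add an unused item $i$ to $A$, and give it to an open slot of a window type $a$. This costs $c_a(i)$.*
- ***Store.*** *Add an unused item $i$ to $A$ and to the stock of a class $\tau$. This costs $c_\tau(i,s_\tau)$.*
- ***Advance.*** *For a class with $b_\tau\le\beta$ and no open slot in its upper block, increase $b_\tau$ by one. Items may be moved from its stock to its slots in the block that enters the window. This is free.*

*A class is finished when $b_\tau=\beta+1$. The run is complete when all classes are finished.*

By (1), a complete run yields an assignment that costs no more than the run.

For a type $a=(\tau,r)$, put $\omega_a=s_\tau/r$. Each advance of $\tau$ multiplies $\omega_a$ by $\eta$. If $a$ is retired or lies in the upper block, then
$$\omega_a\le\eta\qquad\text{and}\qquad c_\tau(i,s_\tau)\le\omega_a\,c_a(i).\tag{2}$$

### 3.2 An exchange argument

Each type orders the items by increasing cost, with ties broken by index. Its *favourite* is the first unused item in this order.

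While constructing a run, we maintain an assignment called the *reference*. A slot is *settled* if its reference item is used. We ensure that unsettled slots are open, and that each settled slot either has received its reference item, or is deep and has that item waiting in the stock of its class. A waiting item is handed over when its slot enters the window. Let $\Phi$ be the reference cost of the unsettled slots, which is finite initially.

**Lemma 1** *Suppose that some class is unfinished, and that each unfinished class either nominates an unused item or has an open slot in its upper block. Then one can perform one or more steps, and update the reference, so that:*

*(a) each step fills a slot with the favourite of its type, or stores an item with a class that nominated it;*

*(b) $\Phi$ falls by at least $1-\eta$ times the total cost of these fills.*

**Proof.** Call *nodes* the window types that have an open slot and the unfinished classes that nominate an item. A type *wants* its favourite, and a class wants its nominee. Write $i_v$ for the item wanted by node $v$.

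If some $i_v$ lies in no slot of the reference, one step suffices. If $v$ is a class, we store $i_v$. If $v$ is a type, we fill one of its open slots with $i_v$, releasing a reference item that costs at least as much.

Otherwise, give each unsettled slot a node as its *agent*. The agent of a window slot is its type. The agent of a deep slot of class $\tau$ is $\tau$ itself, if $\tau$ nominates an item. If not, it is a fixed type that has an open slot in the upper block of $\tau$.

Draw an arc from each node $v$ to the agent of the slot holding $i_v$, and choose a directed cycle. Its nodes have distinct successors, so they want distinct items. Remove these items from their slots. For each $v$ on the cycle, this vacates exactly one slot $\zeta_v$ with agent $v$. We treat the nodes of the cycle in turn.

*Case 1: $v$ is a class.* Store $i_v$ and make it the reference item of the deep slot $\zeta_v$. The slot becomes settled, so $\Phi$ does not rise.

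*Case 2: $\zeta_v$ has type $v$.* Fill $\zeta_v$ with $i_v$. The former item of this slot cost at least $c_v(i_v)$.

*Case 3: $v$ is a type and $\zeta_v$ is deep.* Choose an open slot of type $v$. It was not vacated, so it still holds an unused item $i'$. Fill it with $i_v$, and make $i'$ the reference item of $\zeta_v$. By (1) and (2), $i'$ costs at most $\eta c_v(i')$ there. Hence $\Phi$ falls by at least $(1-\eta)c_v(i')\ge(1-\eta)c_v(i_v)$. $\square$

## 4 Containers and Phases

We now use nominations to keep $A$ within a small family. Subsection 4.1 shows that a greedily chosen set can be cheaply enlarged to one with a short description. We would like to store the extra items at once, but Lemma 1 may delay one class while others advance many times. Subsection 4.2 deals with this, and Subsection 4.3 gives the resulting theorem.

### 4.1 Containers

We need a second kind of order. Given a non-empty set $M$ of classes and their positions, the *keeper* of item $i$ is the class $\tau\in M$ that minimises $c_\tau(i,s_\tau)$, with ties broken by index. The *duty order* of $\tau$ lists the items kept by $\tau$ in index order, followed by the others in index order. Over all choices of $M$ and the positions, there are polynomially many duty orders.

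Put $Q=2KkL+K^2$. A set is *simple* if it is a union of at most $Q$ initial segments of type orders or duty orders. There are polynomially many simple sets, including the empty set.

**Definition 2** *Let $R\subseteq I$. A greedy set in $R$ is a set $E\subseteq R$ in which each item has an owner, either a type or a duty order, subject to two conditions.*

- *If $i\in E$, then every item of $R$ that precedes $i$ in its owner's order lies in $E$.*
- *An item owned by a type has finite cost for that type.*

*Given the positions, the weight of $E$ is the sum of $\omega_ac_a(i)$ over those $i\in E$ whose owner $a$ is a retired type.*

**Lemma 2** *For any $R\subseteq I$, one can compute in polynomial time a family $\mathcal C(R)$ of subsets of $R$, including $\emptyset$, with the following property. Fix any positions. Let $E$ be a greedy set in $R$ of weight $W$, with at most $Q$ owners other than retired types. Then $E$ extends, with its owners unchanged, to a greedy set $C\in\mathcal C(R)$ of weight at most $9W$. Each added item is owned by a retired type, from a class that already has a retired owner in $E$.*

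**Proof.** Let $M$ be the set of classes with a retired owner. Let $\mathcal A$ consist of their types in the last $H+1$ retired blocks, or in all retired blocks if there are fewer. Put $q=|\mathcal A|$, so that $q=O(H)$.

*Step 1: thresholds.* For each owner other than a retired type, take the shortest initial segment of its order containing its items. The union $S$ of these segments is simple, and $R\cap S\subseteq E$.

For $a\in\mathcal A$, let $\theta_a$ be the least member of $\{1,2,4,\dots,2^{H-1}\}$ such that all items owned by $a$ cost less than $2\theta_a$. Put
$$X=R\cap\Big(S\cup\bigcup_{a\in\mathcal A}\{i:c_a(i)<\theta_a\}\Big).$$
If $\theta_a>1$, all items of $R$ with $c_a(i)<\theta_a$ already lie in $E$. So each item of $X\setminus E$ has zero cost for some $a\in\mathcal A$, which we make its owner. This preserves Definition 2 and adds no weight.

Consider an item owned by a retired type outside $\mathcal A$. By (1), its cost in the last retired block of that class is below $\eta^H2^H$, and is therefore zero. So the item lies in $X$.

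Now replace each $\theta_{(\tau,r)}$ by the largest $\theta_{(\tau,r')}$ with $(\tau,r')\in\mathcal A$ and $r'\le r$. Costs are non-decreasing in size, so $X$ does not change. The thresholds are now monotone within each class.

Every item of $E\setminus X$ has an owner $a\in\mathcal A$, for which its cost lies in $[\theta_a,2\theta_a)$. Let $m_a$ be the number of such items owned by $a$, and put $W'=\sum_a\omega_a\theta_am_a\le W$. If $W'=0$, take $C=X$ and go to Step 4.

*Step 2: approximate counts.* Let $\bar W$ be the power of two in $[W',2W')$. Define
$$z_a=\left\lceil\frac{q\,\omega_a\theta_am_a}{\bar W}\right\rceil,\qquad n_a=\left\lfloor\frac{z_a\bar W}{q\,\omega_a\theta_a}\right\rfloor.$$
Then $n_a\ge m_a$, $\sum_az_a\le2q$, and $\sum_a\omega_a\theta_an_a\le2\bar W\le4W$.

*Step 3: batches.* List the types with $n_a\ge1$ as $a_1,a_2,\dots$, in non-increasing order of $n_a$, using a fixed rule for ties. Write $n_t$ for $n_{a_t}$. Let $S_t$ be the shortest initial segment of the order of $a_t$ that contains the items it owns in $E$. Then $R\cap S_t\subseteq E$.

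Start from $C=X$. For $t=1,2,\dots$, let $u_t=|(R\cap S_t)\setminus C|$ and $\rho_t=\lceil u_t/n_t\rceil$. Add to $C$ the first $\rho_tn_t$ items, in the order of $a_t$, of
$$\{i\in R\setminus C:\ c_{a_t}(i)<2\theta_{a_t}\},$$
or all of them if there are fewer. This covers $R\cap S_t$, and adds fewer than $n_t$ items outside $E$. We give those items the owner $a_t$. The final set $C$ is greedy, contains $E$, and has weight at most $W+2\sum_a\omega_a\theta_an_a\le9W$.

The items counted by $u_t,u_{t+1},\dots$ are distinct members of $E\setminus X$, and none is owned by $a_1,\dots,a_{t-1}$. Therefore $\sum_{t'\ge t}u_{t'}\le\sum_{t'\ge t}n_{t'}$ for every $t$. Since $1/n_t$ is non-decreasing, summation by parts gives $\sum_tu_t/n_t\le q$. Hence $\sum_t\rho_t\le2q$.

*Step 4: counting.* The set $C$ is determined by $R$, the positions, $M$, $S$, $\theta$, $\bar W$, $z$ and $\rho$. By monotonicity, there are at most $2^{q+KH}$ choices of $\theta$. There are $O(H+\log n)$ choices of $\bar W$, because a non-zero $W'$ lies in $[\eta^{H+3},n2^H]$. There are at most $2^{3q}$ choices for each of $z$ and $\rho$. Let $\mathcal C(R)$ contain the sets $X$ and $C$ arising from all of these choices. Since $q=O(H)$, it can be computed in polynomial time. $\square$

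We call $C$ a *container* for $E$.

### 4.2 Phases

We divide a run into nested *phases*. The whole run is a $K$-phase. For $j\ge1$, a $j$-phase is cut into consecutive $(j-1)$-phases, called its *subphases*. A subphase ends as soon as $j$ different classes have advanced in it, or when the $j$-phase ends. In particular, a $0$-phase ends at its first advance.

As long as a $j$-phase continues, at most $j$ classes have advanced in it. This gives the following property.

> $(*)$ If a subphase ends while its $j$-phase continues, then every class that has advanced in the $j$-phase has advanced in that subphase.

Each phase has *regions*, which partition the items that are unused at its start. The $K$-phase has the single region $I$. For $j\ge1$, each region $R$ of a $j$-phase has one container $C\in\mathcal C(R)$ per subphase. It includes all items of $R$ used before that subphase. At the start of the subphase, $C\setminus A$ and $R\setminus C$ become regions of the subphase, called *children* of $R$.

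To choose the containers, we define the *shadow* $E(R)$ of a region $R$ of a current $j$-phase.

- If $j=0$, then $E(R)=A\cap R$. An item is owned by the type of the slot that it filled, or by the duty order under which it was stored (see below).
- If $j\ge1$, then $E(R)=C\cup E(R\setminus C)$, where $C$ is the current container of $R$. Owners are inherited.

The first container of $R$ is empty. Each later one is obtained by applying Lemma 2 to $E(R)$, as it stands at the end of the preceding subphase.

When a container is chosen, let $M$ be the set of classes that have advanced so far in the $j$-phase. Each item of $C\setminus A$ becomes a *duty* of its keeper in $M$. This gives each class of $M$ one *list* of duties for that container, arranged in its duty order. The duties belong to the subphase and lapse when it ends.

**The run.** Starting from any reference of finite cost, repeat the following until all classes are finished.

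1. If an unfinished class has no unused duty and no open slot in its upper block, advance it.
2. Otherwise, let each unfinished class with an unused duty nominate the first unused item on one of its lists, and apply Lemma 1.

This terminates, since each iteration increases a position or $|A|$. The next lemma shows that the containers and duties are well defined.

**Lemma 3** *For every region $R$ of a current $j$-phase, $E(R)$ is greedy in $R$, and:*

*(a) it contains $A\cap R$, and each of its unused items has a retired owner;*

*(b) the class of each retired owner has advanced in this phase;*

*(c) each item without a retired owner is owned by a window type, or was stored as a duty of this phase or of a phase containing it.*

*In particular, at most $Q$ owners are not retired types.*

**Proof.** We use induction on time and on $j$. First let $j=0$. When an item fills a slot, all earlier items in the order of that type are used, and its cost is finite by Lemma 1(b). When an item of $R$ is stored, it comes from a list drawn up for a region containing $R$. All earlier items of $R$ in its duty order are on that list, and so are used. Thus $E(R)$ is greedy. Statements (a) and (c) are immediate. Statement (b) holds because a window type retires only when its class advances.

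Now let $j\ge1$. The container $C$ is greedy in $R$, and $E(R\setminus C)$ is greedy in $R\setminus C$. So their union is greedy in $R$, and it contains $A\cap R$. By Lemma 2, $C$ inherits the statements about owners from the shadow that it extends, and later steps preserve them. For $E(R\setminus C)$ they follow by induction, since no item of $R\setminus C$ is a duty of the current subphase.

Finally, there are at most $2KkL$ window types. At most $K$ current phases have duties, and each uses at most $K$ duty orders. $\square$

### 4.3 The structure theorem

**Theorem 1** *Fix $K$ and $k$, and assume (1). One can compute in polynomial time a family $\mathcal F$ of subsets of $I$ with the following property. Every slot system that has an assignment of finite cost $Z$ has a complete run, of cost at most $(1+1/k)Z$, in which $A\in\mathcal F$ throughout.*

**Proof.** We take the given assignment as the initial reference, and use the run of Subsection 4.2.

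*The family.* Let $\mathcal F_0(R)=\{R\cap S: S\text{ simple}\}$. For $j\ge1$, define
$$\mathcal G_j(R)=\{C\cup D:\ C\in\mathcal C(R),\ D\in\mathcal F_{j-1}(R\setminus C)\}.$$
Let $\mathcal F_j(R)$ consist of all sets $A_0\cup D\cup D'$ for which, for some $C\in\mathcal C(R)$,
$$A_0\in\mathcal G_j(R),\qquad D\in\mathcal F_{j-1}(C\setminus A_0),\qquad D'\in\mathcal F_{j-1}(R\setminus C).$$
As $K$ is constant, $\mathcal F=\mathcal F_K(I)$ can be computed in polynomial time. It does not depend on the slot system.

We claim that $A\cap R\in\mathcal F_j(R)$ throughout any $j$-phase with region $R$. For $j=0$, the set $A\cap R$ is greedy with at most $Q$ owners, so the claim holds.

For $j\ge1$, it suffices by induction to show that $A\cap R\in\mathcal G_j(R)$ at the start of each subphase. For the first subphase this set is empty. For a later one, let $C$ be the preceding container. By $(*)$, every class that had duties in $C$ has advanced since receiving them, which it could do only after they were all used. So $C\subseteq A$. Also $A\cap(R\setminus C)\in\mathcal F_{j-1}(R\setminus C)$ by induction, as required.

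*The cost.* For a region $R$ of a $j$-phase, let $\varphi(R)$ be the cost of the fills made with items of $R$ during that phase. Let $\psi(R)$ be the total weight of the containers of $R$ and of all its descendants, each weighed when it is chosen.

Lemma 1 gives $\varphi(I)\le Z/(1-\eta)$. By Lemma 3, each duty has a retired owner whose class lies in $M$. By (2) and the choice of keeper, storing it costs no more than its contribution to the weight of its container. So the stores cost at most $\psi(I)$ in total.

We prove by induction on $j$ that
$$\psi(R)\le(19^j-1)\,\eta\,\varphi(R).\tag{3}$$
For $j=0$ there are no containers. For $j\ge1$, let $C_t$ be the container of $R$ in subphase $t$, and let $W_t$ be its weight when chosen, so that $W_1=0$. Let $\psi_t$ be the sum of $\psi$ over the two children of $R$ in that subphase.

Consider the shadow from which $C_{t+1}$ is built. Its items with retired owners are of three kinds.

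- Items of $C_t$ whose owners had retired when $C_t$ was chosen. By Lemma 3(b) and $(*)$, their classes have advanced again. They contribute at most $\eta W_t$ to the weight.
- Items added by Lemma 2 to a container of a descendant during subphase $t$. They contribute at most $\psi_t$.
- Items that got their owner through a fill, and whose owner retired during subphase $t$. If these fills cost $\varphi_t$, the items contribute at most $\eta\varphi_t$, by (2).

Lemma 2 therefore gives $W_{t+1}\le9(\eta W_t+\psi_t+\eta\varphi_t)$. A type retires only once, so $\sum_t\varphi_t\le\varphi(R)$. Summing over $t$ and using $9\eta\le1/2$, we obtain
$$\psi(R)=\sum_tW_t+\sum_t\psi_t\le19\sum_t\psi_t+18\eta\varphi(R).$$
Each fill counted in $\varphi(R)$ is counted for exactly one child. By induction, $\sum_t\psi_t\le(19^{j-1}-1)\eta\varphi(R)$, and (3) follows.

The cost of the run is thus at most
$$\frac{1+(19^K-1)\eta}{1-\eta}\,Z\le(1+1/k)Z.\qquad\square$$

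## 5 Application to OFDMA Systems

Subsection 5.1 states the problem and our assumptions. Subsection 5.2 expresses the demands in terms of slots, and Subsection 5.3 gives the algorithm.

### 5.1 The problem

Let $I=\{1,\dots,n\}$ be the subcarriers and $J$ the users. User $j$ has a demand $d_j>0$ and belongs to one of $K$ non-empty classes, denoted $\tau(j)$. At power $p$, subcarrier $i$ gives a user of class $\tau$ the rate $f_{\tau,i}(p)$. Using subcarrier $i$ also consumes an activation power $\alpha_i\ge0$. The system power is $\sigma>0$ and the budget is $P$. All numerical data are rational. The problem is
$$\max\quad\frac{\sum_{i,j}f_{\tau(j),i}(p_{ij})}{\sigma+\sum_{i,j}(\alpha_ix_{ij}+p_{ij})}\tag{4}$$
subject to
$$\sigma+\sum_{i,j}(\alpha_ix_{ij}+p_{ij})\le P,\tag{5}$$
$$\sum_if_{\tau(j),i}(p_{ij})\ge d_j\qquad(j\in J),\tag{6}$$
$$\sum_{j}x_{ij}\le1,\quad0\le p_{ij}\le Px_{ij},\quad x_{ij}\in\{0,1\}\qquad(i\in I,\ j\in J).\tag{7}$$

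We make two assumptions.

**(A1)** Each $f_{\tau,i}$ is continuous, non-decreasing and $t$-increasing, with $f_{\tau,i}(0)=0$.

**(A2)** The input includes an upper bound $T_{\max}$ on the total rate. Given $\tau$, $i$, $k$ and a rational $r>0$, let $c=\min\{p:f_{\tau,i}(p)\ge r\}$, with $\min\emptyset=\infty$. In polynomial time, one can either compute a rational in $[c,(1+1/k)c]$ or correctly report that $c>P$.

Both hold for the Shannon functions $B_i\log_2(1+p/N_{\tau i})$. The F-SPARC with positive demands is the case of Shannon functions, $K=1$ and $\alpha=0$.

### 5.2 Reformulation

We use the blocks of Subsection 3.1 for $K+1$ classes, the extra class being needed for the activation powers. We may assume that no demand exceeds $T_{\max}$. Choose the top level and $\beta$ so that the first $\beta$ blocks contain at least $n$ sizes, the largest at least $T_{\max}$ and the smallest at most $\min_jd_j/(4kn)$. A polynomially bounded $\beta$ suffices. Let $e_0$ be the lowest level of block $\beta$, and put $w=\log_2(2k)\le L$.

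The *target* $\delta_j$ of user $j$ is $(1-2/k)d_j$ rounded down to a size, and the *level* of the user is that of its target. Then $\delta_j\ge(1-3/k)d_j$, and every user has level at least $e_0+w$.

For a user $j$ of level $e$, a size is *small* if its level is at most $e-w$, *oversize* if its level exceeds $e$, and *large* otherwise. Small sizes are below $2^e\le\delta_j/k$. Large sizes are at least $2^e>\delta_j/(2k)$. A *pattern* for a target $\delta$ is a multiset $\pi$ of at most $2k$ large sizes, with multiplicities $\pi_r$. Its *deficit* is $\max\{0,\delta-\sum_rr\pi_r\}$.

For each user class separately, we introduce the following variables, for the levels and sizes in the first $\beta$ blocks:

- $y_{\delta\pi}$ counts users of target $\delta$ that receive pattern $\pi$, and $y_{\delta*}$ counts those that receive an oversize slot;
- $h_r$ counts the slots of size $r$, of which $g_r$ are *fillers* and $o_r$ are *extras*;
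- $O_e$ and $V_e$ are running totals.

Write $Y_e=\sum_{\delta\in G_e}y_{\delta*}$. Let $\Delta_e$ be the total deficit of the patterns chosen for users of level $e$, which is linear in $y$. A *plan* is a solution, in integers between $0$ and $kn$, of
$$y_{\delta*}+\sum_\pi y_{\delta\pi}=\text{the number of users of the class with target }\delta,\tag{8}$$
$$h_r=g_r+o_r+\sum_{\delta,\pi}\pi_ry_{\delta\pi},\tag{9}$$
$$Y_e\le O_{e+1},\qquad O_e=O_{e+1}-Y_e+\sum_{r\in G_e}o_r,\tag{10}$$
$$2^eV_e\ge2^{e+1}V_{e+1}+\Delta_{e+w}-\sum_{r\in G_e}rg_r,\tag{11}$$
together with $V_{e_0}=0$. Quantities above the top level are zero. Each block has a constant number of variables, and each constraint involves at most two consecutive blocks.

**Lemma 4** *(a) Take a feasible allocation. Discard the subcarrier rates below the smallest size of block $\beta$, and round the others down to sizes. For each class, the resulting slots are those of a plan. Together they retain a fraction at least $1-2/k$ of the total rate.*

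*(b) The slots of any plan can be shared out, in polynomial time, so that each user $j$ of the class gets total size at least $(1-4/k)d_j$.*

**Proof.** (a) Discarding and rounding each remove at most a fraction $1/k$ of any user's rate. So user $j$ keeps a fraction at least $1-2/k$ of its rate, and hence at least $\delta_j$.

A user with an oversize slot is counted in $y_{\delta*}$. Any other user takes its large slots as its pattern, or $2k$ of them if it has more. Its small slots become fillers, and their total size covers its deficit. All remaining slots are extras. Then (8)–(10) hold.

Working downwards, let $V_e$ be the least non-negative number satisfying (11). It is an integer, since the right-hand side is a multiple of $2^e$. If $V_e>0$, then for some $e''\ge e$ we have
$$2^eV_e=\sum_{e'=e}^{e''}\Big(\Delta_{e'+w}-\sum_{r\in G_{e'}}rg_r\Big).$$
These deficits are covered by fillers of level at most $e''$. So $2^eV_e$ is at most the total size of the fillers below level $e$. This gives $V_e\le kn$ and $V_{e_0}=0$.

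(b) Hand out the patterns according to $y$. By (10), the users counted in $y_{\delta*}$, taken in decreasing order of level, can each be given an oversize extra.

Summing (11) from $e_0$ to $e-w$ shows that the fillers of level at most $e-w$ have total size at least $\sum_{e'\le e}\Delta_{e'}$. Take the users with patterns in increasing order of level. Give each one fillers that are small for it, until the next would exceed its deficit or none remain. Earlier users took no more than their deficits, so the available fillers cover the current deficit. The user therefore falls short of $\delta_j$ by less than $\delta_j/k$. Finally, give any remaining slots to an arbitrary user of the class. $\square$

### 5.3 The approximation scheme

**Theorem 2** *Fix $K$ and $\epsilon\in(0,1)$, and assume positive demands, (A1) and (A2). One can compute in polynomial time a list of allocations such that:*

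*(a) each member satisfies (5) and (7), and gives every user $j$ a rate of at least $(1-\epsilon)d_j$;*

*(b) for every feasible solution of (5)–(7), some member uses no more power and has at least $1-\epsilon$ times the total rate.*

*If the problem is feasible, one can also select a member whose efficiency is at least $1-\epsilon$ times the optimum of (4)–(7).*

**Proof.** Let $k\ge7/\epsilon$ be a power of two, and put $\lambda=1-3/k$. For the analysis, fix a feasible allocation with total rate $T^*$ and transmit power $Z^*=\sum_{i,j}p_{ij}$.

*Step 1: the cost table.* By (A1), the least power needed for rate $r$, divided by $r$, is non-decreasing in $r$. Use (A2) to tabulate these powers, entering $\infty$ when a power is reported to exceed $P$. Replace each entry $c(r)$ by $r\max_{r'\le r}c(r')/r'$, where $r'$ ranges over the tabulated sizes. The table now has the monotonicity in (1). It never underestimates a power, and it overestimates powers up to $P$ by a factor of at most $1+1/k$.

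*Step 2: activation powers.* Number the subcarriers so that $\alpha_1\le\dots\le\alpha_n$, and choose sizes $r_1<\dots<r_n$ in the first $\beta$ blocks. Add a class $0$, which receives subcarriers that are switched off. Its cost $c_0(i,r)$ is $0$ if $r\le r_i$, and $\infty$ otherwise.

A plan for class $0$ is any choice of at most one slot of each size $r_l$. Its *saving* is the sum of the corresponding $\alpha_l$. A slot of size $r_l$ can be served at finite cost only by a subcarrier $i\ge l$. So the subcarriers in the other classes have total activation power at most $\sum_i\alpha_i$ minus the saving.

Apply Lemma 4(a) to the fixed allocation, and give each inactive or discarded subcarrier $l$ the class-0 slot of size $r_l$. This yields a plan for every class, and an assignment of table cost $Z\le(1+1/k)Z^*$. For these plans, $\sum_i\alpha_i$ minus the saving is at most the activation power of the fixed allocation.

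*Step 3: scaling.* Guess the largest table entry $\Pi$ used in this assignment, so that $0<\Pi\le Z$. Also guess the power of two $\bar T\in[T^*,2T^*)$. There are polynomially many possibilities, and we try them all.

Put $\nu=\Pi/(kn)$. Divide the table by $\nu$, replace entries below $1$ by $0$, and replace entries above $kn$ by $\infty$. These modified costs satisfy (1) with $2^H\le2kn$. Compute the family $\mathcal F$ of Theorem 1 for them.

Give a fill or store of finite modified cost $c$ the *length* $\lfloor c\rfloor+1$. Its table cost is at most $\nu$ times its length. A run has at most $n$ such steps. By Theorem 1, the slot system of Step 2 has a complete run within $\mathcal F$ whose total length $\ell$ satisfies
$$\nu\ell\le(1+1/k)Z+n\nu\le(1+2/k)(1+1/k)Z^*\le Z^*/\lambda.\tag{12}$$

Put $\mu=\bar T/(2kn)$. Give each slot of size $r$ in a user class the *score* $\lfloor r/\mu\rfloor$. The total score $\gamma$ of the slot system of Step 2 is at most $2kn$, and
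$$\mu\gamma\ge(1-2/k)T^*-n\mu\ge(1-3/k)T^*.\tag{13}$$

*Step 4: dynamic programming.* We search over plans and runs together. A state records:

- the used set $A\in\mathcal F$;
- for each class, its position, the number of items in its stock, its plan variables in the window, and its number of open slots of each window type;
- the length so far, at most $n(kn+1)$, and the score so far, at most $2kn$.

Arcs represent steps of finite cost. An initial state chooses plan variables for blocks 1 and 2 that satisfy the constraints within those blocks. An advance chooses the variables of the entering block, and checks the constraints whose last block this is. Scores and savings are added as slots enter the window.

The graph is acyclic and has polynomial size. Its paths from initial states to states with all classes finished represent the plans together with their complete runs within $\mathcal F$, subject to the bounds on length and score. For each final length and score, we compute a path of maximum saving.

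*Step 5: output.* Each path gives an assignment. We switch on only the subcarriers in slots of user classes. A subcarrier in a slot of size $r$ receives $\lambda$ times its table entry as power, and so delivers rate at least $\lambda r$ by (A1). Sharing out the slots by Lemma 4(b) gives user $j$ at least $\lambda(1-4/k)d_j\ge(1-\epsilon)d_j$. We list those allocations that satisfy (5). This proves (a).

Now consider the path computed for the correct guesses, with length $\ell$ and score $\gamma$. Its saving is at least that of the plans in Step 2, so its activation power is at most that of the fixed allocation. By (12), its transmit power is at most $\lambda\nu\ell\le Z^*$. It is therefore listed. By (13), its total rate is at least $\lambda\mu\gamma\ge(1-\epsilon)T^*$. This proves (b).

For the last statement, select the member that maximises $\lambda\mu\gamma$ divided by the total power. $\square$

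**Remark 1** The same list serves for maximising the total rate, as in [12], and for minimising power. In the latter case, the power used is at most the optimum.

**Remark 2** Individual path losses are allowed if their range is bounded. Suppose that user $j$ has rate $f_{\tau(j),i}(p/\kappa_j)$, where $1\le\kappa_j\le\kappa$ for a constant $\kappa$. Rounding each $\kappa_j$ up to a power of $1+\epsilon$ leaves a constant number of classes. By (A1), it divides each rate by a factor between $1$ and $1+\epsilon$. Applying Theorem 2 to the demands $d_j/(1+\epsilon)$ gives the same conclusions with $2\epsilon$ in place of $\epsilon$.

## 6 Limits on Approximation

Theorem 2 relaxes the demands and fixes $K$. A routine reduction shows that both restrictions are needed, even if exponentially more power is available.

**Proposition 1** *Assume P ≠ NP, and consider feasible instances with Shannon functions, unit bandwidths and $\alpha=0$. Allow transmit power up to $2^n(P-\sigma)$. Then no polynomial-time algorithm can always:*

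*(a) meet every demand exactly, even for $K=1$; or*

*(b) meet a fraction $1-\epsilon$ of every demand, for a fixed $\epsilon<1/2$, when $K$ is part of the input.*

**Proof.** Suppose that user $j$ values item $i$ at $v_{ij}$, and that each user must receive value at least $d$, all numbers being non-negative integers in unary. Deciding whether this is possible is NP-hard when $v_{ij}$ does not depend on $j$, by 3-Partition [8]. It is also NP-hard for general $v_{ij}$ with $d=2$ [2].

In case (a), put $\epsilon=0$. Choose an integer $\Lambda>2n^2/(1-2\epsilon)$ of polynomial magnitude. Give user $j$ the rate $\log_2(1+2^{\Lambda v_{ij}}p)$ on subcarrier $i$, and set $d_j=\Lambda d$ and $P-\sigma=n$. A yes-instance becomes feasible with unit powers.

At any power up to $n2^n$, the rate is at most $\Lambda v_{ij}+2n$. A user whose items have value at most $d-1$ therefore gets rate at most $\Lambda(d-1)+2n^2$. In both cases this is below $(1-\epsilon)d_j$, so the algorithm would decide the original question. $\square$

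## 7 Concluding Remarks

For a fixed number of user classes, and under (A1) and (A2), the fractional objective, the indicator variables and the demands can be handled together in polynomial time, at an arbitrarily small loss in rates and efficiency. The key structural assumption is the $t$-increasing property that underlies the bi-perspective cuts. Theorem 1 makes no reference to OFDMA, and may be useful for other assignment problems whose costs satisfy (1).

The degree of our polynomial grows rapidly with $K$ and $1/\epsilon$, so the scheme is not a practical substitute for the methods of [12–14]. We leave open whether it extends to activation powers that depend on the class, or to arbitrary non-decreasing rate functions with a small slack in the budget.
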